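# The Integrality Gap and the Approximation Threshold of Hub Location with Metric Access and Backbone Costs

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the uncapacitated hub location problem with single assignment (UHL) when the unit access costs and the unit backbone costs are two metrics, the second at most $\alpha$ times the first. Let $\rho(\alpha)$ solve $\rho=(1+\alpha)(1+2e^{-\rho})$, so that $\rho(1)\approx2.373$. We prove that the relaxation with $O(n^4)$ flow variables has integrality gap exactly $\rho(\alpha)$, and that the gap is unchanged when these variables are replaced by a single inequality of their projection. Randomized rounding gives the ratio $\rho(\alpha)+\varepsilon$ in polynomial time, with the traffic written in unary if $\alpha<0.222$. No ratio below $\rho(\alpha)$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumptions, the threshold is $1+\alpha$ for fixed hubs, and $(1+\alpha)(1+2/e)$ for the $p$-hub median problem with specified candidates and unary traffic. If the two metrics are proportional, the fixed-hub threshold is unchanged, while for UHL we obtain only bounds. The hardness results and some of the upper bounds use recent preprints on unique games, facility location, and $k$-median.

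Keywords: hub location; projection; integrality gap; approximation threshold

## 1. INTRODUCTION

The subject of this article is the Uncapacitated Hub Location Problem with Single Assignment (UHL). We are given a set $I$ of $n$ nodes, a traffic $t_{im}\ge0$ from each node $i$ to each other node $m$, and a cost $f_j\ge0$ for placing a hub at node $j$. A solution is a map $h:I\to I$ with $h(h(i))=h(i)$, and its image is the set of hubs. A unit of traffic costs $D_{ij}$ on an access link and $R_{jl}$ on a backbone link. We minimize

$$
\sum_{j\in h(I)}f_j+\sum_{i,m}t_{im}\left(D_{i\,h(i)}+R_{h(i)h(m)}+D_{h(m)\,m}\right).
$$

The second sum is the *routing cost*, and OPT denotes the minimum. All data are rational, and some traffic is positive. Put $w_{im}=t_{im}+t_{mi}$ and $w_i=\sum_m w_{im}$. This is the model of Labbé and Yaman [13] with assignment costs $w_iD_{ij}$.

Fix a rational $\alpha\ge0$. An instance is *$\alpha$-metric* if $D$ and $R$ are metrics and $R\le\alpha D$. Metrics are symmetric, and distinct nodes may be at distance zero. The instance is *proportional* if $R=\alpha D$, which is the classical model with a uniform discount. In an $\alpha$-metric instance the discount may vary from link to link, as it does when the backbone uses another mode or technology. The traffic is *unary* if the $t_{im}$ are integers written in unary.

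We also treat two variants that have a set $J\subseteq I$ of candidate hubs and no hub costs. The *$p$-hub median problem* allows at most $p$ hubs, all in $J$. In the *fixed-hub problem*, the set of hubs is $J$.

The linearization of Skorin-Kapov et al. [20] has $O(n^4)$ flow variables. Labbé and Yaman [13] projected them out and examined which of the resulting inequalities matter. We ask how weak the flow relaxation can be, how much of its projection is needed for the same guarantee, and whether any efficient method has a better guarantee. The answers involve the unique solutions $\rho=\rho(\alpha)$ and $\sigma=\sigma(\alpha)$ of

$$
\rho=(1+\alpha)(1+2e^{-\rho}),\qquad \sigma=1+2e^{-\sigma}+\frac{\alpha}{1+\alpha}.
$$

On $\alpha$-metric instances, the flow relaxation has integrality gap $\rho(\alpha)$. One projection inequality already gives this gap. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm has a smaller ratio. On proportional instances we do not determine the constant for UHL, but we place it between $\max\{1+\alpha,\sigma(\alpha)\}$ and $\rho(\alpha)$.

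| $\alpha$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | 1.463 | 1.657 | 1.843 | 2.023 | 2.199 | 2.373 |
| $\max\{1+\alpha,\sigma(\alpha)\}$ | 1.463 | 1.579 | 1.664 | 1.730 | 1.8 | 2 |

To our knowledge, the best earlier ratio for UHL with $\alpha\le1$ is 2.48, due to Pedrosa et al. [19] for a single metric. The best earlier lower bound is $\rho(0)$, inherited from facility location (see Guha and Khuller [7]). For fixed hubs and $\alpha=1$, Iwasa et al. [9] round the flow relaxation within a factor of 2. We show that this factor is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The closest precedents for our upper bounds are the linear lower bounds that O'Kelly et al. [16] derive from the triangle inequality, and the reduction to $k$-median of Benedito and Pedrosa [1].

We use three recent preprints. The upper bound for $\alpha<0.222$ uses [8], the $p$-hub median algorithm uses [17], and the hardness results use the proof [18] of Khot's Unique Games Conjecture [12]. The lower bounds on integrality gaps use none of them.

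Section 2 introduces the inequality and proves the upper bounds. Section 3 contains the main construction, a family of networks on which the losses due to location and to assignment multiply. Section 4 derives the gaps and the thresholds.

## 2. THE FLOW RELAXATION AND A SINGLE PROJECTION INEQUALITY

### 2.1. Two Relaxations

Let $x_{ij}$ stand for the assignment of $i$ to $j$, and $z_{jl}$ for the traffic on backbone arc $(j,l)$. The flow relaxation is

$$
\min\ \sum_jf_jx_{jj}+\sum_{i,j}w_iD_{ij}x_{ij}+\sum_{j\ne l}R_{jl}z_{jl}
$$

subject to the following constraints, for all values of the indices:

$$
\sum_jx_{ij}=1,\qquad 0\le x_{ij}\le x_{jj},\qquad z_{jl}\ge0, \tag{1}
$$

$$
\sum_lX^{im}_{jl}=x_{ij},\qquad \sum_jX^{im}_{jl}=x_{ml},\qquad X^{im}_{jl}\ge0,\qquad z_{jl}\ge\sum_{i,m}t_{im}X^{im}_{jl}. \tag{2}
$$

Denote its value by $\mathrm{LP}_{\rm flow}$. Let $\mathrm{LP}_1$ be the value when (2) is replaced by the single inequality

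$$
\sum_{j\ne l}R_{jl}z_{jl}\ \ge\ \frac12\sum_{i,m}t_{im}\sum_j(R_{mj}-R_{ij})(x_{ij}-x_{mj}). \tag{3}
$$

For the fixed-hub problem, both relaxations set $x_{jj}=1$ on $J$ and $x_{jj}=0$ elsewhere.

**Proposition 1.** *If $R$ is a metric, then (2) implies (3). Hence $\mathrm{LP}_1\le\mathrm{LP}_{\rm flow}\le\mathrm{OPT}$.*

**Proof.** Fix $i$ and $m$, and put $\psi_j=(R_{mj}-R_{ij})/2$. The triangle inequality gives $\psi_j-\psi_l\le R_{jl}$, so

$$
\sum_j\psi_j(x_{ij}-x_{mj})=\sum_{j,l}(\psi_j-\psi_l)X^{im}_{jl}\le\sum_{j\ne l}R_{jl}X^{im}_{jl}.
$$

Multiply by $t_{im}$ and sum. ∎

Inequality (3) belongs to the family (9) of projection inequalities in [13].

### 2.2. Reduction to Facility Location

For $i,j\in I$ and nonempty $H\subseteq I$, define

$$
c_{ij}=w_iD_{ij}+\frac12\sum_mw_{im}(R_{ij}+R_{mj}),\qquad c(H)=\sum_i\min_{j\in H}c_{ij},\qquad f(H)=\sum_{j\in H}f_j .
$$

**Proposition 2.** *Every $\alpha$-metric instance has the following properties.*

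*(a) For each nonempty $H$, we can find in polynomial time a solution with hub set $H$ and routing cost at most $c(H)$.*

*(b) If $(x,z)$ satisfies (1) and (3), then*

$$
\sum_{i,j}c_{ij}x_{ij}\le(1+\alpha)\sum_{i,j}w_iD_{ij}x_{ij}+\sum_{j\ne l}R_{jl}z_{jl}.
$$

*(c) The numbers $\bar c_{ij}=c_{ij}/w_i$, defined when $w_i>0$, satisfy $\bar c_{ij}\le\bar c_{il}+\bar c_{i'l}+\bar c_{i'j}$.*

**Proof.** (a) Let $h(i)$ minimize $c_{ij}$ over $j\in H$. As $R_{mj}\le R_{jl}+R_{ml}$, we have $c_{jj}\le c_{jl}$ for all $l$. So we may take $h(j)=j$ on $H$. Averaging the triangle inequalities through $i$ and through $m$ gives

$$
R_{h(i)h(m)}\le\tfrac12\left(R_{i\,h(i)}+R_{m\,h(i)}\right)+\tfrac12\left(R_{i\,h(m)}+R_{m\,h(m)}\right).
$$

After multiplying by $t_{im}$ and summing, we see that the routing cost is at most $\sum_ic_{i\,h(i)}$.

(b) Write $c_{ij}=w_i(D_{ij}+R_{ij})+\frac12\sum_mw_{im}(R_{mj}-R_{ij})$. The first term is at most $(1+\alpha)w_iD_{ij}$. The second term, multiplied by $x_{ij}$ and summed, is the right-hand side of (3).

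(c) We have $\bar c_{ij}=D_{ij}+\sum_m\mu_{im}R_{mj}$, where $\mu_{im}\ge0$ and $\sum_m\mu_{im}=1$. Therefore $\bar c_{ij}-\bar c_{il}\le D_{jl}+R_{jl}\le\bar c_{i'l}+\bar c_{i'j}$. ∎

By (c), minimizing $f(H)+c(H)$ is a metric facility location problem in which client $i$ has demand $w_i$. An integer demand can be represented by $w_i$ identical clients.

### 2.3. Rounding

**Proposition 3.** *(a) (Hajiaghayi et al. [8]) For metric facility location, a solution of cost at most $\rho(0)$ times the value of the standard linear relaxation can be found in polynomial time.*

*(b) (Byrka and Aardal [2], in the form of Byrka et al. [3, Theorem 2.5]) Let $\theta=1.678$. Any feasible solution of that relaxation can be rounded in randomized polynomial time with the following guarantees. The expected opening cost is at most $\theta$ times the fractional one. The expected connection cost of each client is at most $1+2e^{-\theta}$ times its fractional one.*

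*(c) (OpenAI [17]) For each fixed $\varepsilon>0$, metric $k$-median with specified candidates has a polynomial algorithm with ratio $1+2/e+\varepsilon$.*

**Proposition 4.** *Consider $\alpha$-metric instances, and fix $\varepsilon>0$.*

*(a) For UHL, $\mathrm{OPT}\le\rho(\alpha)\mathrm{LP}_1$. If $\alpha\ge0.222$ or the traffic is unary, a solution of expected cost at most $(\rho(\alpha)+\varepsilon)\mathrm{LP}_1$ can be found in polynomial time.*

*(b) For fixed hubs, a solution of cost at most $(1+\alpha)\mathrm{LP}_1$ can be found in polynomial time.*

*(c) With unary traffic, the $p$-hub median problem has a polynomial algorithm with ratio $(1+\alpha)(1+2/e+\varepsilon)$.*

**Proof.** (a) Let $(x,z)$ attain $\mathrm{LP}_1$. Put $\Phi=\sum_jf_jx_{jj}$ and $C=\sum_{i,j}c_{ij}x_{ij}$. Then $x$ is a fractional solution of the facility location problem, and $C\le(1+\alpha)(\mathrm{LP}_1-\Phi)$ by Proposition 2(b).

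Take $\theta=1.678$ if $\alpha\ge0.222$, and $\theta=\rho(0)$ otherwise. In both cases $\lambda=\rho(\alpha)-\theta\ge0$. We can find a set $H_0$ with

$$
\mathbb E\left[f(H_0)+e^{-\lambda}c(H_0)\right]\le\theta\Phi+e^{-\lambda}(1+2e^{-\theta})C. \tag{4}
$$

In the first case, use Proposition 3(b), which holds client by client and so for any demands. In the second case, apply Proposition 3(a) with the connection costs multiplied by $e^{-\lambda}$, and note that $\theta=1+2e^{-\theta}$.

The next step is a randomized form of the augmentation used in [7, 14]. For each node $j$, run an independent Poisson process of rate $x_{jj}$ for time $\lambda$. Let $H$ consist of $H_0$ and the nodes that have an arrival. The expected additional hub cost is at most $\lambda\Phi$.

For a given client $i$, thin the processes to the rates $x_{ij}\le x_{jj}$, which sum to 1. With probability $1-e^{-\lambda}$ an arrival remains, and the first one is then at $j$ with probability $x_{ij}$. Thus $\mathbb E\,c(H)\le(1-e^{-\lambda})C+e^{-\lambda}\,\mathbb E\,c(H_0)$. Together with (4), this gives

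$$
\mathbb E[f(H)+c(H)]\le\rho\Phi+(1+2e^{-\rho})C\le\rho\,\mathrm{LP}_1 .
$$

Now apply Proposition 2(a). Replacing the irrational constants by rational approximations accounts for $\varepsilon$. If running time is ignored, any rational traffic can be scaled to integers, and letting $\varepsilon\to0$ gives the first claim.

(b) Take $H=J$. Then $c(J)\le C\le(1+\alpha)\mathrm{LP}_1$.

(c) Apply Proposition 2(b) to an optimal solution, with hub set $H^*$. This gives $c(H^*)\le(1+\alpha)\mathrm{OPT}$. Then use Propositions 3(c) and 2(a). ∎

## 3. A FAMILY OF HARD NETWORKS

The proof above loses a factor $1+\alpha$ in Proposition 2 and a factor $1+2e^{-\rho}$ in the rounding. We now force both losses on one instance.

We combine set systems, as used for facility location in [7, 10], with labeling constraints encoded by short edges, as used for metric labeling in [4, 11]. Unique games were applied to metric labeling in [15]. Short cycles are avoided by random sampling, as in Dinitz et al. [5]. The point of the combination is that a node with a distant hub pays for that distance a second time on the backbone.

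### 3.1. Construction

The first ingredient is a family $\mathcal S$ of subsets of a set $U$, together with a positive integer $q$. We call it *$\eta$-spread* if, for every $\nu\ge0$, any $\nu$ of its sets leave at least a fraction $e^{-\nu/q}-\eta$ of $U$ uncovered.

The second ingredient is a *unique game*. It consists of a directed multigraph $(V,E)$ without loops or isolated vertices, a label set $L$, and a permutation $\pi$ of $L$ for each edge. A labeling $b:V\to L$ satisfies the edge $(v,v')$ if $\pi(b(v))=b(v')$. The *value* of the game is the largest fraction of edges that a labeling satisfies. We write $\deg(v)$ for the number of edges incident to $v$.

Fix rationals $\tau\in(0,2]$ and $\eta\in(0,1)$. Let $M\ge10$ be an integer, to be chosen in Proposition 6, and put $N=\lceil\eta^{-2}\rceil|L||\mathcal S|M$. There are two kinds of nodes:

- For each $(v,a,S)\in V\times L\times\mathcal S$, there are $\deg(v)M$ *sites* of type $(v,a,S)$. Their label is $a$.
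- For each $(v,u)\in V\times U$, there are $\deg(v)N$ *customers* of type $(v,u)$.

Let $n_S$ and $n_C$ be the numbers of sites and customers. Put $Q=\lceil\eta^{-2}\rceil|L|n_C$ and $p=2|E|Mq$. Then

$$
n_S\le\eta^2n_C,\qquad |L|n_C\le\eta^2Q. \tag{5}
$$

All random choices below are uniform and independent.

1. Each customer of type $(v,u)$ chooses one site of type $(v,a,S)$ for every $a\in L$ and every $S\ni u$. These sites are its *neighbors*, and it is joined to each by an *access edge* of length 1.
2. We draw $Q$ *commodities*. For each, choose an edge $(v,v')\in E$, an element $u\in U$, an origin of type $(v,u)$, and a destination of type $(v',u)$. The commodity adds $1/(2Q)$ to the traffic from its origin to its destination. There is no other traffic.
3. Consider such a commodity, and let $\pi$ be the permutation of its edge. For every $a\in L$ and $S\ni u$, a *trunk edge* of length $\tau$ joins the origin's neighbor of type $(v,a,S)$ to the destination's neighbor of type $(v',\pi(a),S)$.

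The trunk edges of a commodity form a perfect matching between the neighbors of its two ends.

Let $\delta$ be the shortest path distance in the network of access and trunk edges. Let $\delta_0\ge\delta$ be the distance using access edges only. Put $\Lambda=6+8\alpha$ and $R=\alpha\min\{\delta,2\Lambda+2\}$. There are two versions of the access costs:

- In the *general version*, $D=\min\{\delta_0,2\Lambda+2\}$, and we set $\kappa=2$.
- In the *proportional version*, $D=\min\{\delta,2\Lambda+2\}$, and we set $\kappa=\tau$.

Both are $\alpha$-metric, and the second is proportional. The candidates are the sites. Hub costs are chosen in Section 4. Define

$$
Y=1+\frac{\alpha\tau}2,\qquad \Gamma(\beta)=(1+\alpha)\left(1+\kappa e^{-\beta}\right)+\frac{\alpha\tau}2 .
$$

**Proposition 5.** *Suppose that $q$ sets cover $U$ and that the game has value at least $1-\eta$. With probability at least $4/5$, there is a solution with at most $p$ hubs, all at sites, and routing cost at most $Y+\eta\Lambda$.*

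**Proof.** Let $b$ be an optimal labeling, and let $S(u)$ be a set of the cover that contains $u$. Open all sites of the types $(v,b(v),S)$ with $S$ in the cover. There are at most $\sum_v\deg(v)Mq=p$ of them. Assign each customer of type $(v,u)$ to its neighbor of type $(v,b(v),S(u))$. The remaining sites have no traffic and are assigned arbitrarily.

If a commodity comes from a satisfied edge, its two hubs are joined by a trunk edge. Otherwise their distance is at most $\tau+2$. By Hoeffding's inequality, with probability at least $1-e^{-2\eta^2Q}\ge4/5$, at most $2\eta Q$ commodities are of the second kind. The routing cost is then at most $Y+2\alpha\eta$. ∎

### 3.2. Properties of the Random Network

Let $G$ be the undirected multigraph on the sites and customers whose edges are the access edges and the commodities. Trunk edges are not edges of $G$. Put $r=\lceil3(2\Lambda+2)/\min\{\tau,1\}\rceil$. A commodity is *clean* if the vertices within $2r$ edges of one of its ends induce a tree in $G$.

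A labeling $b$ of the customers *satisfies* a commodity from $i$ to $m$ with permutation $\pi$ if $\pi(b(i))=b(m)$.

**Proposition 6.** *Suppose that the set system is $\eta$-spread and that the game has value at most $\eta$. For fixed $\alpha,\tau,\eta$, we can choose $M$, depending only and polynomially on the sizes of the ingredients, so that the following all hold with probability at least $4/5$.*

*(a) Every labeling of the customers satisfies at most $2\eta Q$ commodities.*

*(b) Every set $Z$ of customers contains at least a fraction $|Z|/n_C-\eta$ of the $2Q$ ends of commodities.*

*(c) For every set $H$ of sites, at least a fraction $e^{-|H|/p}-2\eta$ of the customers have no neighbor in $H$.*

*(d) At most $\eta Q$ commodities are not clean.*

**Proof.** (a) Fix a labeling of the customers and an element $u$. Choosing a random customer of type $(v,u)$ for each $v$ gives a random labeling of the game. Hence a random commodity is satisfied with probability at most $\eta$. By Hoeffding's inequality and (5), property (a) fails with probability at most $|L|^{n_C}e^{-2\eta^2Q}\le e^{-n_C}$.

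(b) A random end of a random commodity is a uniformly distributed customer. So (b) fails with probability at most $2^{n_C}e^{-2\eta^2Q}\le e^{-n_C}$.

(c) Fix $H$. Let $y_{vaS}$ be the fraction of the sites of type $(v,a,S)$ that lie in $H$, and put $\beta_v=\sum_{a,S}y_{vaS}/q$. A customer of type $(v,u)$ has no neighbor in $H$ with probability

$$
P_{vu}=\prod_{S\ni u}\prod_a(1-y_{vaS}).
$$

For fixed $v$, select each set $S$ independently with probability $1-\prod_a(1-y_{vaS})$. The expected number of selected sets is at most $q\beta_v$, and $u$ is uncovered with probability $P_{vu}$. Since the system is $\eta$-spread, Jensen's inequality shows that the average of $P_{vu}$ over $u$ is at least $e^{-\beta_v}-\eta$.

Moreover, $\sum_v\deg(v)\beta_v/(2|E|)=|H|/p$. By Jensen's inequality again, the expected fraction of customers with no neighbor in $H$ is at least $e^{-|H|/p}-\eta$. Customers choose their neighbors independently, so (c) fails with probability at most $2^{n_S}e^{-2\eta^2n_C}\le e^{-n_S}$.

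(d) Put $A=2Q/M$, which does not depend on $M$. The graph $G$ has at most $AM$ vertices and at most $AM$ commodities. A given customer and site are adjacent with probability at most $1/M$. A given commodity joins two given customers with probability at most $1/M^2$. Distinct potential edges either come from independent choices or exclude each other.

It follows that a prescribed list of $s$ pairs of vertices is realized by distinct edges in at most $(A/M)^s$ ways in expectation. The expected number of sets of $s$ edges that span at most $s$ vertices is therefore at most

$$
(AM)^s\,s^{2s}\,(A/M)^s=(sA)^{2s}.
$$

A commodity that is not clean belongs to such a set with $s\le4r+2$. To see this, grow a breadth-first tree of depth $2r$ from the commodity. Then take the commodity, one edge that closes a cycle, and the two tree paths leading to that edge.

So the expected number of commodities that are not clean is at most $B=\sum_{s\le4r+2}s(sA)^{2s}$. Take $M=\lceil10B/\eta\rceil$. As $Q\ge M$, Markov's inequality shows that (d) fails with probability at most $1/10$.

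The total probability of failure is at most $1/10+3e^{-10}<1/5$. ∎

### 3.3. Distances

Each path of the network has a *trace*, which is a walk in $G$. We keep the access edges, and we replace a trunk edge $jl$ of a commodity $im$ by the walk $j,i,m,l$. A path and its trace visit the same sites in the same order. The trace of a path of length at most $2\Lambda+2$ has at most $r$ edges.

**Proposition 7.** *Let $j$ be a site such that the vertices within $r$ edges of $j$ induce a tree $T$ in $G$. Let $i$ be a customer with $\delta(j,i)\le\Lambda$. Then one neighbor $g$ of $i$ has $\delta(j,g)=\delta(j,i)-1$, and every other neighbor $l$ has $\delta(j,l)=\delta(j,i)+1$.*

We call $g$ the *gate* of $i$ toward $j$. It is the first site on every shortest path from $i$ to $j$.

**Proof.** The shortest paths from $j$ to $i$ and to its neighbors have their traces in $T$. Write the path of $T$ from $j$ to $i$ as

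$$
j,\dots,j_0,i_0,i_1,\dots,i_s=i,
$$

where $j_0$ is its last site, possibly $j$ itself. Start at $j_0$ and follow the matchings of the commodities $i_0i_1,\dots,i_{s-1}i_s$. This leads to a neighbor $g$ of $i$, with $g=j_0$ if $s=0$. Hence

$$
\delta(j,i)\le\delta(j,j_0)+s\tau+1. \tag{6}
$$

Let $l\ne g$ be a neighbor of $i$. If a neighbor of $i$ lies on the displayed path, it immediately precedes $i$ and so equals $g$. Thus the path of $T$ from $j$ to $l$ is the displayed path followed by $l$. A shortest network path from $j$ to $l$ therefore visits $j_0$. Let $P$ be its part from $j_0$ to $l$. The trace of $P$ uses all $s$ commodities above, so $P$ has at least $s$ trunk edges.

Suppose that $P$ has only trunk edges. An interior site of $P$ occurs once in the trace, and it does not separate $j_0$ from $l$ in $T$. So the trace enters and leaves this site by the same edge. Delete all these detours. In the remaining walk, consecutive commodities are distinct, because two trunk edges of one commodity have no site in common. This walk never immediately repeats an edge, so it is the path $j_0,i_0,\dots,i_s,l$ of $T$. Then $P$ follows the matchings used above and ends at $g$, a contradiction.

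Hence $P$ visits a customer and has at least two access edges. By (6),

$$
\delta(j,l)\ge\delta(j,j_0)+s\tau+2\ge\delta(j,i)+1 .
$$

Equality holds because $l$ is a neighbor of $i$. Finally, a shortest path from $j$ reaches $i$ through a neighbor at distance $\delta(j,i)-1$, and this neighbor can only be $g$. ∎

### 3.4. The Cost of a Solution

**Proposition 8.** *Suppose that (a)–(d) of Proposition 6 hold. In both versions, every solution whose hub set $H$ consists of sites has routing cost at least $\Gamma(|H|/p)-3\eta\Lambda$.*

**Proof.** Let $h$ be the solution. For a customer $i$, put $\ell_i=1$ if $i$ has a neighbor in $H$, and $\ell_i=1+\kappa$ otherwise. Let $b(i)$ be the label of the first site on a shortest network path from $i$ to $h(i)$, or any label if there is no path. Also *mark* the first edge of one shortest path of $G$ from $i$ to $h(i)$, if there is such a path.

Call a commodity *regular* if it is clean, unmarked, and not satisfied by $b$. At most $n_C\le\eta Q$ edges are marked. By (a) and (d), at most $4\eta Q$ commodities are not regular. We claim that a regular commodity $k$ from $i$ to $m$, with $j=h(i)$ and $l=h(m)$, satisfies

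$$
D_{ij}+R_{jl}+D_{lm}\ge(1+\alpha)(\ell_i+\ell_m)+\alpha\tau. \tag{7}
$$

The right-hand side is at most $\Lambda$, so we may assume that $D_{ij},D_{lm}\le\Lambda$. Then $\delta(i,j)\le D_{ij}$ and $\delta(m,l)\le D_{lm}$. Let $T_k$ be the tree that makes $k$ clean. The sites $j$ and $l$ are within $r$ edges of $i$ and $m$, respectively, so Proposition 7 applies to both.

*First, $\delta(i,j)\ge\ell_i$, and likewise $\delta(m,l)\ge\ell_m$.* This is clear if $\ell_i=1$. Otherwise $j$ is not a neighbor of $i$.

In the proportional version, a path from $i$ to $j$ has one access edge, followed by a trunk edge or by two more access edges. Its length is at least $1+\tau$.

In the general version, a shortest path of access edges from $j$ to $i$ begins $j,i_1,j_1$ with $i_1\ne i$. It has at most $\Lambda$ edges, so it is the path of $T_k$ between these vertices. A shortest network path from $j$ to $i$ must then visit $j_1$. The gate of $i_1$ toward $j$ is $j$ itself, so Proposition 7 gives $\delta(j,j_1)=2$. Hence $\delta(j,i)\ge3$.

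*Second, $\delta(j,l)\ge\delta(i,j)+\delta(m,l)+\tau$.* We may assume that $\delta(j,l)\le2\Lambda+2$. Removing $k$ splits $T_k$ into the side of $i$ and the side of $m$. The shortest paths of $G$ from $i$ to $j$ and from $m$ to $l$ lie in $T_k$. As $k$ is unmarked, $j$ is on the side of $i$ and $l$ is on the side of $m$.

The trace of a shortest path from $j$ to $l$ lies in $T_k$, so it crosses $k$ from $i$ to $m$. Thus $k$ has a trunk edge $j'l'$, with $j'$ a neighbor of $i$ and $l'$ a neighbor of $m$, such that

$$
\delta(j,l)=\delta(j,j')+\tau+\delta(l',l).
$$

The gate of $i$ toward $j$ has label $b(i)$, and the gate of $m$ toward $l$ has label $b(m)$. Since $b$ does not satisfy $k$, the sites $j'$ and $l'$ cannot both be these gates. Proposition 7 now gives $\delta(j,j')+\delta(l',l)\ge\delta(i,j)+\delta(m,l)$.

These two facts prove (7). By (b) and (c), at least a fraction $e^{-|H|/p}-3\eta$ of the ends of commodities have $\ell_i=1+\kappa$. Summing (7) over the regular commodities, each with traffic $1/(2Q)$, bounds the routing cost from below by

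$$
(1+\alpha)\left(1+\kappa\left(e^{-|H|/p}-3\eta\right)\right)+\frac{\alpha\tau}2-2\eta\Lambda .
$$

The result follows from $3\kappa(1+\alpha)\le\Lambda$. ∎

## 4. INTEGRALITY GAPS AND APPROXIMATION THRESHOLDS

We first choose the hub costs. Let $\gamma$ be the unique solution of $\gamma Y=\Gamma(\gamma)$, and put $\varphi=(1+\alpha)\kappa e^{-\gamma}$. The convex function $\varphi\beta+\Gamma(\beta)$ is minimized at $\beta=\gamma$, where its value is $\gamma(\varphi+Y)$.

Take a rational $\varphi'\in[\varphi,\varphi+\eta]$. Give each site the hub cost $\varphi'/p$, and give each customer a hub cost larger than $\gamma(\varphi+Y)$. Whenever Proposition 8 applies, the resulting UHL instance has

$$
\mathrm{OPT}\ge\gamma(\varphi+Y)-3\eta\Lambda. \tag{8}
$$

The equation for $\gamma$ gives

$$
\begin{aligned}
&\text{general version:}&&\gamma\to\rho(\alpha)\ \text{ as }\tau\to0;\\
&\text{proportional version:}&&\gamma\to1+\alpha\ \text{ as }\tau\to0,\qquad\gamma=\sigma(\alpha)\ \text{ for }\tau=2.
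\end{aligned} \tag{9}
$$

### 4.1. Integrality Gaps

**Example 1.** Let $U$ consist of the $q$-element subsets of $\{1,\dots,q^2\}$. For each of the $q^2$ points, let $\mathcal S$ contain the set of all $u\in U$ through that point. Any $\nu\le q\ln(1/\eta)$ of these sets leave uncovered the fraction

$$
\prod_{s=0}^{\nu-1}\left(1-\frac q{q^2-s}\right)=e^{-\nu/q}+o(1),
$$

uniformly in $\nu$ as $q\to\infty$. For larger $\nu$, we have $e^{-\nu/q}<\eta$. So the system is $\eta$-spread when $q$ is large.

Let the game have two vertices, labels in $\mathbb Z_q$, and one edge for each of the $q$ shifts of $\mathbb Z_q$. Its value is $1/q$, which is at most $\eta$ when $q$ is large. By Proposition 6, some outcome of the construction satisfies (8).

Every customer has $q^2$ neighbors. Set $x_{jj}=1/q^2$ for each site, so that $\sum_jx_{jj}=p$. Assign each customer to each of its neighbors with weight $1/q^2$. Let each commodity send a fraction $1/q^2$ of its traffic over each of its trunk edges.

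Since $p\ge1$, the assignments of the sites can be completed within (1), at no cost. For pairs without traffic, put $X^{im}_{jl}=x_{ij}x_{ml}$. This is a feasible solution of the flow relaxation, with hub cost $\varphi'$ and routing cost at most $Y$.

**Theorem 1.** *Let $\alpha\ge0$. Each statement below holds both for the supremum of $\mathrm{OPT}/\mathrm{LP}_{\rm flow}$ and for the supremum of $\mathrm{OPT}/\mathrm{LP}_1$.*

*(a) Over $\alpha$-metric UHL instances, it equals $\rho(\alpha)$.*

*(b) Over proportional UHL instances, it lies between $\max\{1+\alpha,\sigma(\alpha)\}$ and $\rho(\alpha)$.*

*(c) Over $\alpha$-metric fixed-hub instances, and also over proportional ones, it equals $1+\alpha$.*

**Proof.** The upper bounds follow from Propositions 1 and 4. In Example 1,

$$
\frac{\mathrm{OPT}}{\mathrm{LP}_{\rm flow}}\ge\frac{\gamma(\varphi+Y)-3\eta\Lambda}{\varphi+\eta+Y}.
$$

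The right-hand side tends to $\gamma$ as $\eta\to0$, so (9) gives (a) and (b).

For (c), use the proportional version and make every site a hub. The fractional routing cost is still at most $Y$, whereas $\mathrm{OPT}\ge1+\alpha-3\eta\Lambda$ by Proposition 8. Let $\eta$ and $\tau$ tend to 0. ∎

The valid inequalities (33) of Labbé and Yaman [13], which include their new facet-defining families, do not reduce these gaps. They differ from projection inequalities only in variables that assign one end of a pair with positive traffic to the other end. All such variables vanish in Example 1.

### 4.2. Approximation Thresholds

The *threshold* of a problem is the infimum of the constants $\mu$ for which a randomized polynomial algorithm always has expected cost at most $\mu\,\mathrm{OPT}$.

**Proposition 9.** *For every fixed $\eta>0$, each of the following can be computed from a 3SAT formula in polynomial time.*

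*(a) (Feige et al. [6]) A set system and an integer $q$ such that $q$ sets cover $U$ if the formula is satisfiable, and the system is $\eta$-spread otherwise.*

*(b) (OpenAI [18]) A unique game whose value is at least $1-\eta$ if the formula is satisfiable, and at most $\eta$ otherwise.*

In [6], the uncovered fraction is bounded below by $(1-1/q)^\nu-\eta$, for $\nu$ up to any prescribed multiple of $q$. This gives the form above. Indeed, $q$ may be assumed large, since bounded $q$ can be handled by enumeration, and our condition is void for $\nu\ge q\ln(1/\eta)$.

**Theorem 2.** *Let $\alpha\ge0$, and assume that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For unary traffic, the following hold.*

*(a) The threshold of $\alpha$-metric UHL is $\rho(\alpha)$.*

*(b) The threshold of proportional UHL lies between $\max\{1+\alpha,\sigma(\alpha)\}$ and $\rho(\alpha)$.*

*(c) The threshold of the fixed-hub problem is $1+\alpha$, for $\alpha$-metric and for proportional instances.*

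*(d) The threshold of the $\alpha$-metric $p$-hub median problem with specified candidates is $(1+\alpha)(1+2/e)$.*

*Statement (c) also holds for arbitrary rational traffic, and so do (a) and (b) when $\alpha\ge0.222$.*

**Proof.** Proposition 4 gives the upper bounds. For the lower bounds, fix $\tau$ and $\eta$. Given a formula, apply the construction of Section 3 to the two objects of Proposition 9. This takes randomized polynomial time. Multiplying the traffic and the hub costs by $2Q$ makes the traffic integral with polynomial total, and it changes no ratio.

Propositions 5, 6, and 8 and inequality (8) show that, with probability at least $4/5$, the unscaled instance satisfies the following bounds.

| Problem | Satisfiable: OPT is at most | Unsatisfiable: OPT is at least |
|---|---|---|
| UHL | $\varphi+Y+\eta(1+\Lambda)$ | $\gamma(\varphi+Y)-3\eta\Lambda$ |
| Fixed hubs | $Y+\eta\Lambda$ | $1+\alpha-3\eta\Lambda$ |
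| $p$-hub median | $Y+\eta\Lambda$ | $\Gamma(1)-3\eta\Lambda$ |

As $\eta\to0$, the quotients of the two bounds tend to $\gamma$, $(1+\alpha)/Y$, and $\Gamma(1)/Y$. The values of $\gamma$ are given by (9). As $\tau\to0$, the second quotient tends to $1+\alpha$ in both versions, and the third tends to $(1+\alpha)(1+2/e)$ in the general version.

Suppose that an algorithm has a ratio below one of the claimed lower bounds. Choose the version, $\tau$, and $\eta$ so that the corresponding quotient exceeds this ratio. If the formula is satisfiable and the table applies, then by Markov's inequality a constant number of runs finds a solution cheaper than the last column with probability at least $9/10$. If it is unsatisfiable and the table applies, no such solution exists. This decides 3SAT with error probability below $1/3$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 5. CONCLUSION

On $\alpha$-metric instances, the flow relaxation of UHL has integrality gap $\rho(\alpha)$, and a single projection inequality gives the same gap. The rest of the projection can improve the bound on particular instances, but not in the worst case. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm has a better ratio.

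The exact constant for proportional UHL remains open. For $\alpha=1$, it lies between 2 and 2.373. Our general construction does not carry over, because with proportional costs a customer can reach the hub of a partner cheaply over a trunk edge. A rounding method that exploits this might attain the lower bound $\max\{1+\alpha,\sigma(\alpha)\}$.
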